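# SLIDING RIGID BLOCKS AND THE SAFETY FACTOR OF LANDSLIDES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For anti-plane flows, the safety factor of a landslide is a weighted Cheeger constant, found by letting one rigid block slide. We prove a counterpart for vector flows in every dimension: the least ratio of dissipation to work among motions of finitely many rigid blocks is the safety factor of the Mohr envelope of the yield criterion. The load is bounded and the yield limit is continuous and positive. The soil is either incompressible, in a Lipschitz container or on a Lipschitz slope, or frictional, on a slope whose bedrock is not too steep. In these settings rigid blocks are exact for the Tresca, Mohr–Coulomb and plane Bingham models. For the three-dimensional Bingham model they lose at most a factor $2/\sqrt3$, which is sharp. For incompressible soils on a slope, with a Lipschitz yield limit, the infimum is approached at an algebraic rate in the number of blocks. For incompressible soils in a container, plane slip surfaces, or boundedly many blocks, can overestimate the safety factor by an arbitrarily large factor, even under gravity.

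**Mathematics Subject Classification.** 49Q20, 74C05, 74L10, 65K10.

## 1. Introduction

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain and let $f,g$ be positive continuous weights on $\overline\Omega$. The coarea formula gives

$$\inf_{u\in W^{1,1}_0(\Omega)}\frac{\int_\Omega g|\nabla u|}{\int_\Omega f|u|}=\inf_{A\subset\Omega}\frac{\int_{\partial^*A}g\,d\mathcal H^{d-1}}{\int_Af}.\tag{1.1}$$

For the anti-plane flow of a Bingham soil, the left-hand side is the safety factor against landslides [10, 11, 13]. The identity says that stability can be decided by testing rigid blocks $A$ that slide along their boundary. The optimal blocks are the Cheeger sets, and Carlier, Comte and Peyré [6] showed how to compute the largest one.

The landslide model from which [6] starts is vectorial, and the anti-plane flow is a very special case of it. With a load $f:\Omega\to\mathbb R^d$ and the strain rate $Eu=(Du+Du^T)/2$, the full safety factor is

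$$s(K):=\inf\left\{\frac{\int_\Omega g\,\pi(Eu)}{\int_\Omega f\cdot u}\ :\ u\in V,\ \int_\Omega f\cdot u>0\right\}.\tag{1.2}$$

Here $g(x)K$ is the convex set of stresses that the soil can bear at $x$, $\pi$ is the support function of $K$, and $V$ encodes the boundary conditions. The counterpart of the right-hand side of (1.1) is

$$h(K):=\inf\left\{\frac{D(w)}{\int_\Omega f\cdot w}\ :\ w\text{ a motion of finitely many rigid blocks},\ \int_\Omega f\cdot w>0\right\},\tag{1.3}$$

where $D(w)$ is the power dissipated on the slip surfaces. Precise definitions are given in Section 2.

Competitors in (1.3) are a classical tool of soil mechanics, from Coulomb's wedge and the slip circle to multi-block mechanisms, see Chen [7]. They also underlie the Cheeger-type method of Ionescu and Oudet [14] and the discontinuity layout optimization of Smith and Gilbert [20, 21]. For a direct numerical treatment of three-dimensional yield limits, see [12]. Blocks give upper bounds for $s(K)$. There is no coarea formula for $Eu$, and to our knowledge it had not been determined when these bounds reach $s(K)$.

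We answer this question for incompressible soils, and for frictional soils under a condition on the steepness of the bedrock. The main result, Theorem 3.1, is the identity

$$h(K)=s(K^\sharp),\tag{1.4}$$

where $K^\sharp$ is the smallest closed convex criterion containing $K$ that only restricts the traction on each plane separately. The Tresca and Mohr–Coulomb criteria satisfy $K^\sharp=K$, and so does every incompressible criterion in the plane. For them, (1.4) is the vector form of (1.1).

The closest earlier result is due to Babadjian and Iurlano [4]. They proved that piecewise rigid maps are dense in energy among maps of bounded deformation, once the Frobenius norm is replaced by a symmetric Schatten norm. A related density theorem for piecewise affine functions and the Hessian–Schatten variation is proved in [1, 2]. In plate theory, the idea that yield lines only detect an enlarged yield surface appears in Braestrup [5].

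In those density theorems every jump has a finite cost. In a soil most jumps are forbidden: incompressible blocks may neither separate nor overlap, and frictional blocks must separate as they slide. An arbitrarily small violation makes $D(w)$ infinite. This obstruction is real. Theorem 5.2 shows that, for an incompressible soil in a container, blocks with plane faces can miss (1.4) by any factor, however many are used.

Our construction superposes laminates, as in [4], with finitely many fixed directions and slowly varying amplitudes, as in Nash [15]. The mean fluxes between blocks are matched by the Raviart–Thomas interpolant [17]. The new ingredient is a periodic family of small half-cylinders that act as roller bearings. They allow neighbouring blocks to rotate at different rates with exactly tangential slip, at a vanishing cost.

Section 2 describes the mechanical setting. The main results are stated in Section 3 and proved in Section 4. Section 5 shows in what sense they cannot be improved.

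## 2. Motivations and setting

Throughout, $d\ge2$. We write $\mathbb S$ for the symmetric $d\times d$ matrices with the Frobenius norm, and $\mathbb S_0$ for the trace-free ones. We set $a\odot n=(a\otimes n+n\otimes a)/2$, $\Omega_r=\{x:\operatorname{dist}(x,\Omega)<r\}$ and $\inf\emptyset=+\infty$. The divergence of a matrix field is taken row by row.

### 2.1. Landslides

The ground is an open set $G$. The soil is a nonempty bounded open set $\Omega\subset G$, and $G\setminus\Omega$ stays at rest. We consider two geometries.

- A *container*: $G=\mathbb R^d$ and $\Omega$ is a connected Lipschitz domain. This is the boundary condition of [6].
- A *slope*: $G=\{x_d<t(x')\}$ and $\Omega=\{b(x')<x_d<t(x')\}$, with $b,t$ Lipschitz on $\mathbb R^{d-1}$. The graph of $t$ is the free surface and that of $b$ is the bedrock.

In both cases
$$V=\{u\in H^1(G,\mathbb R^d):u=0\text{ a.e. in }G\setminus\Omega\}.$$
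We assume that $f\in L^\infty(\Omega,\mathbb R^d)$ and that $g\in C(\overline\Omega)$ is positive. We extend $g$ to a bounded uniformly continuous function on $\mathbb R^d$ with positive infimum, Lipschitz if $g$ is, and denote its modulus of continuity by $\omega$. The soil is blocked when $s(K)\ge1$.

A *block mechanism* with $N$ blocks is a field
$$w=\sum_{i=1}^N(W_ix+c_i)\chi_{A_i},$$
where the $A_i\subset\Omega$ are disjoint sets of finite perimeter in $\mathbb R^d$, $c_i\in\mathbb R^d$, and the $W_i$ are skew matrices, called *spins*. Let $J_w$ be the jump set, $\nu$ its unit normal and $[w]$ the jump (see [3]). Then $Ew$ is the measure $[w]\odot\nu\,\mathcal H^{d-1}$ on $J_w$, and we set

$$D(w):=\int_{J_w\cap G}g\,\pi([w]\odot\nu)\,d\mathcal H^{d-1}.$$

This completes the definition (1.3). We write $h_N(K)$ for the same infimum over mechanisms with at most $N$ blocks. A mechanism is *flat* if $J_w\cap G$ lies, up to an $\mathcal H^{d-1}$-null set, in finitely many hyperplanes.

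### 2.2. Yield criteria and their Mohr envelope

The set $K\subset\mathbb S$ is closed and convex, and contains $0$ in its interior. Thus $\pi(E)=\sup_{\sigma\in K}\sigma:E$ is sublinear and $\pi(E)\ge c|E|$ for some $c>0$. We work under one of two assumptions.

**(I)** *Incompressible soil.* $K=K'+\mathbb R\,\mathrm{Id}$ with $K'\subset\mathbb S_0$ compact. The geometry is a container or a slope.

**(F)** *Frictional soil.* The geometry is a slope. The interior $\mathcal C$ of the cone $\{\pi<\infty\}$ contains $n\otimes n$ for all $n\neq0$, and contains $e_d\odot(p,1)$ for all $p\in\mathbb R^{d-1}$ with $|p|\le\operatorname{Lip}b$.

Under (I), $\pi$ is Lipschitz on $\mathbb S_0$ and infinite elsewhere, so only tangential jumps are allowed. Assumption (F) says that opening a crack, and lifting the soil vertically off the bedrock, are strictly admissible motions.

The *Mohr envelope* of $K$ is
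$$K^\sharp:=\{\sigma\in\mathbb S:\ \sigma n\cdot a\le\pi(a\odot n)\ \text{ for all }a,n\in\mathbb R^d\}.$$
Let $\pi^\sharp$ be its support function. Since $K\subset K^\sharp$, we have
$$\pi\le\pi^\sharp,\qquad\pi^\sharp(a\odot n)=\pi(a\odot n).\tag{2.1}$$

*Mohr–Coulomb and Tresca.* For a friction angle $0\le\varphi<\pi/2$, let
$$K_\varphi=\{\sigma:\ \sigma n\cdot m+\tan\varphi\ \sigma n\cdot n\le1\ \text{ for all orthonormal }m,n\}.$$
This is an intersection of half-spaces with normals of the form $a\odot n$, so $K_\varphi^\sharp=K_\varphi$. Let $|E|_1$ be the sum of the moduli of the eigenvalues of $E$. The Tresca criterion $K_0$ is of type (I), with $\pi(E)=|E|_1$ on $\mathbb S_0$. For $\varphi>0$, one has $\pi(E)=\cot\varphi\operatorname{tr}E$ if $\operatorname{tr}E\ge\sin\varphi\,|E|_1$, and $\pi(E)=+\infty$ otherwise. Since $|a\odot n|_1=|a||n|$, assumption (F) reduces to
$$\operatorname{Lip}b\cdot\tan\varphi<1.\tag{2.2}$$
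The steepness of the free surface is unrestricted.

*Bingham.* Let $\sigma'$ be the deviator of $\sigma$ and $K_B=\{|\sigma'|\le\sqrt2\}$. Then $\pi(E)=\sqrt2|E|$ on $\mathbb S_0$, a normalization for which anti-plane flows give (1.1). We have $\pi(a\odot n)=|a||n|$ for $a\perp n$, hence $K_B^\sharp=K_0$.

## 3. A Cheeger formula for the safety factor

**Theorem 3.1.** *Assume* (I) *or* (F). *Then*
$$h(K)=s(K^\sharp).$$
*Under* (F), *the infimum* (1.3) *can be restricted to flat mechanisms. Under* (I), *it can be restricted to mechanisms whose slip surfaces lie in finitely many hyperplanes and circular cylinders (lines and circles if $d=2$).*

**Corollary 3.2.** *The equality $h(K)=s(K)$ holds*

1. *for the Tresca criterion in any dimension, in a container or on a slope;*
2. *for the Mohr–Coulomb criterion in any dimension, on a slope satisfying* (2.2)*;*
3. *under* (I) *when $d=2$, in particular for the Bingham model.*

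*For the Bingham model with $d=3$, in a container or on a slope,*
$$s(K_B)\le h(K_B)\le\tfrac2{\sqrt3}\,s(K_B).\tag{3.1}$$

*Proof.* In the first two cases $K^\sharp=K$. When $d=2$, every element of $\mathbb S_0$ has the form $a\odot n$, so $\pi^\sharp=\pi$ by (2.1). When $d=3$, let $\lambda$ be the largest modulus of an eigenvalue of $E\in\mathbb S_0$. Then $|E|_1=2\lambda$ and $|E|^2\ge3\lambda^2/2$, so $\pi\le\pi^\sharp\le(2/\sqrt3)\pi$. $\square$

The next estimate requires no regularity of the optimal velocity field. We do not try to optimize its exponent.

**Theorem 3.3.** *Assume* (I) *on a slope, with $g$ Lipschitz and $h(K)<\infty$. There are $\alpha>0$, depending only on $d$, and $C$, depending on the data, such that for all large $N$*
$$0\le h_N(K)-h(K)\le CN^{-\alpha}.$$

Both theorems are proved in Section 4.4. We begin with a regularization. For $u\in V$ set $\mathcal D(u)=\int_\Omega g\,\pi^\sharp(Eu)$, and for a block mechanism set $\mathcal D(u)=D(u)$. By (2.1), in both cases $\mathcal D(u)$ is the integral of $g$ against the measure $\pi^\sharp(Eu)$ on $G$.

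We call a field $u$ *regular, with margin $r>0$*, if it is smooth on $\Omega_r$, satisfies $\pi^\sharp(Eu)<\infty$ there, and vanishes at distance less than $r$ from $G\setminus\Omega$. Then $u\chi_\Omega\in V$. Under (I), regular fields are divergence free.

Under (I), the function $\pi^\sharp$ is finite, hence Lipschitz, on $\mathbb S_0$. This follows from (2.1), because $\mathbb S_0$ is spanned by the matrices
$$e_i\odot e_j,\qquad(e_i-e_j)\odot(e_i+e_j),\qquad i\ne j.\tag{3.2}$$

**Lemma 3.4.** *Assume* (I) *or* (F). *Let $u$ be an element of $V$ or a block mechanism, with $\mathcal D(u)<\infty$. There are regular fields $u_\varepsilon$ such that $u_\varepsilon\to u$ in $L^1(\Omega)$ and $\limsup\mathcal D(u_\varepsilon)\le\mathcal D(u)$.*

*Proof.* Consider first a slope, and let $L\ge\max(\operatorname{Lip}b,\operatorname{Lip}t)$. Take a mollifier $\varrho\geq0$ supported in the ball of radius $1/(4+4L)$ and set
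$$u_\varepsilon(x)=\int u(x-\varepsilon e_d-\varepsilon z)\varrho(z)\,dz.\tag{3.3}$$
For $x_d<t(x')+\varepsilon/2$ this only involves points of $G$. It vanishes if moreover $x_d<b(x')+\varepsilon/2$. By Jensen's inequality, $\pi^\sharp(Eu_\varepsilon)$ is bounded by the same average of the measure $\pi^\sharp(Eu)$. Thus $u_\varepsilon$ is regular with margin $\varepsilon/(2+2L)$, and
$$\mathcal D(u_\varepsilon)\le(1+C\omega(2\varepsilon))\,\mathcal D(u).\tag{3.4}$$

In a container (I) holds, so $\operatorname{div}u=0$ in $\mathbb R^d$. Take a finite smooth partition of unity $(\phi_i)$ near $\overline\Omega$, with $\phi_0$ supported in $\Omega$. For $i\ge1$, require that near the support of $\phi_i$ the domain lies above a Lipschitz graph in a direction $\xi_i$. Let $L$ bound the Lipschitz constants and put $\xi_0=0$. Define $u_{i,\varepsilon}$ by (3.3) with $\xi_i$ in place of $e_d$.

For small $\varepsilon$, the field $z_\varepsilon=\sum\phi_iu_{i,\varepsilon}$ belongs to $C_c^\infty(\Omega)$. Since $u\in L^2$, the sum $\sum\nabla\phi_i\odot u_{i,\varepsilon}$ tends to $0$ in $L^2$, and so does its trace $\operatorname{div}z_\varepsilon$. Bogovskii's theorem [9, Sect. III.3] gives $y_\varepsilon\in C_c^\infty(\Omega)$ with $\operatorname{div}y_\varepsilon=\operatorname{div}z_\varepsilon$ and $\|y_\varepsilon\|_{H^1}\le C\|\operatorname{div}z_\varepsilon\|_{L^2}$. Then $u_\varepsilon=z_\varepsilon-y_\varepsilon$ is regular and converges to $u$. Moreover
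$$Eu_\varepsilon=\sum_i\phi_iEu_{i,\varepsilon}+R_\varepsilon,$$
where $R_\varepsilon$ is trace free and tends to $0$ in $L^2$. Sublinearity, Jensen's inequality and the uniform continuity of $g\phi_i$ give the bound on $\mathcal D(u_\varepsilon)$. $\square$

## 4. Discretization by rigid blocks

### 4.1. Decomposition of the strain into slips

Let $\mathcal N_k=\{n\in\mathbb Z^d:0<|n|_\infty\le k\}$.

**Lemma 4.1.** *There is $C$, depending only on $K$ and $d$, with the following properties.*

(i) *Assume* (I). *For $E\in\mathbb S_0$ and $k\ge d$, there are vectors $a_n\perp n$, $n\in\mathcal N_k$, with $|a_n|\le C|E|$ and*
$$\sum_na_n\odot n=E,\qquad\sum_n\pi(a_n\odot n)\le\pi^\sharp(E)+C|E|/k.$$

(ii) *Assume* (F). *If $\pi^\sharp(E)<\infty$ and $\eta>0$, there are a finite set $\mathcal N\subset\mathbb Z^d\setminus\{0\}$ and affine maps $a_n:\mathbb S\to\mathbb R^d$, $n\in\mathcal N$, such that for all $F$ near $E$*
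$$\sum_na_n(F)\odot n=F+\eta\,\mathrm{Id},\qquad\sum_n\pi(a_n(F)\odot n)\le\pi^\sharp(F)+C\eta.$$

*Proof.* Let $p(E)$ be the infimum of $\sum\pi(a_j\odot\nu_j)$ over all finite decompositions $E=\sum a_j\odot\nu_j$ with $|\nu_j|=1$. This function is sublinear and nonnegative. The matrices $\sigma$ such that $\sigma:E\le p(E)$ for all $E$ are exactly those of $K^\sharp$. Hence $\pi^\sharp$ is the lower semicontinuous envelope of $p$ [19, Cor. 13.2.1].

(i) By (3.2) there are linear maps $\Lambda_n:\mathbb S_0\to n^\perp$, zero for $n\notin\mathcal N_1$, with
$$E=\sum_n\Lambda_n(E)\odot n.\tag{4.1}$$
So $p$ is finite on $\mathbb S_0$ and infinite elsewhere, and therefore $p=\pi^\sharp$.

Choose a decomposition of cost at most $\pi^\sharp(E)+|E|/k$. It satisfies $a_j\perp\nu_j$ and $\sum|a_j|\le C|E|$. Let $n_j\in\mathcal N_k$ be an integer vector nearest to $k\nu_j$, and let $a_j'$ be the projection of $a_j$ onto $n_j^\perp$. Then
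$$|(a_j'/k)\odot n_j-a_j\odot\nu_j|\le C|a_j|/k.$$
We decompose the total error by (4.1). Finally we group the terms with the same $n$, which does not increase the cost.

(ii) Fix $c>0$ such that $\pi$ is bounded on the balls of radius $c$ centred at the matrices $e_i\otimes e_i$. There is $E'=\sum a_j\odot\nu_j$ with $|E'-E|<c\eta/2$ and cost less than $\pi^\sharp(E)+\eta$. Adding a small positive multiple of $\nu_j$ to $a_j$ puts each term in $\mathcal C$ and preserves both strict inequalities. As $\pi$ is continuous on $\mathcal C$, we may then replace each $\nu_j$ by a nearby rational vector and clear denominators.

For $|F-E|<c\eta/2$, write the remainder $R=\eta\,\mathrm{Id}+F-E'$ as $\sum_i(Re_i)\odot e_i$. Its $i$-th term is within $c\eta$ of $\eta\,e_i\otimes e_i$, so it costs at most $C\eta$. Finally, $\pi^\sharp(E)\le\pi^\sharp(F)+\eta$ for $F$ near $E$, by lower semicontinuity. $\square$

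We next concentrate such a decomposition on hyperplanes. Let $\mathcal N\subset\mathbb Z^d\setminus\{0\}$ be finite and contain $e_1,\dots,e_d$. Let $u$ and $a_n$ be smooth near $\overline\Omega$, with
$$Eu=\sum_{n\in\mathcal N}a_n\odot n.\tag{4.2}$$
Then $W:=Du-\sum a_n\otimes n$ is skew. For $\delta>0$ and $\tau(y)=y-\lfloor y\rfloor-\frac12$, define
$$v_0(x)=u(x)-\delta\sum_n\tau(x\cdot n/\delta)\,a_n(x).\tag{4.3}$$
The hyperplanes $\{x\cdot n\in\delta\mathbb Z\}$ cut space into convex cells of diameter at most $\sqrt d\,\delta$. In each cell,
$$Dv_0=W-\delta\sum_n\tau(x\cdot n/\delta)\,Da_n.\tag{4.4}$$
On each facet,
$$[v_0]\odot\nu=\delta\sum\nolimits'\frac{a_n\odot n}{|n|},\tag{4.5}$$
where the sum runs over the nonempty set of those $n$ for which $x\cdot n\in\delta\mathbb Z$ on the facet.

The hyperplanes of the family $n$ are spaced by $\delta/|n|\le\delta$. Thickening them into disjoint slabs and using the subadditivity of $\pi$, we get
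$$\int_{J_{v_0}\cap\Omega}g\,\pi([v_0]\odot\nu)\,d\mathcal H^{d-1}\le\sum_n\int_{\Omega_\delta}\ \sup_{B(x,\delta)}\big(g\,\pi(a_n\odot n)\big)\,dx.\tag{4.6}$$

By (4.4), $v_0$ is rigid on each cell up to an error of order $\delta^2$. It remains to remove this error while keeping every jump admissible.

### 4.2. Incompressible soils

In this subsection $\gamma$ denotes exponents that depend only on $d$. The constants $C$ depend only on $d$, $K$, $g$ and the geometry.

**The triangulation.** The hyperplanes $\{y\cdot n\in\mathbb Z\}$, $n\in\mathcal N_k$, define a $\mathbb Z^d$-periodic complex of convex polytopes that refines the unit cubes. We triangulate its faces by increasing dimension. Each face is coned from its lexicographically first vertex over those of its facets that do not contain this vertex. This is the pulling triangulation $\mathcal T_k$, see [8]. It is face to face and has no new vertices. It is periodic because the lexicographic order is translation invariant.

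By Cramer's rule, the coordinates of each vertex have a common denominator at most $d!\,k^d$. Every simplex therefore has volume at least $k^{-\gamma}/C$, and a unit cube contains at most $Ck^\gamma$ simplices.

Let $T$ be a simplex and $z$ a field with zero total flux through $\partial T$. There is a unique constant vector $\Pi_Tz$ with the same flux as $z$ through every facet $F$ of $T$. Indeed, the fluxes of constant vectors fill the $d$-dimensional space of families with zero sum. This is the interpolant of [17]. With $x_F,x_T$ the barycentres, the divergence theorem gives
$$\Pi_Tz=\frac1{|T|}\sum_F\Big(\int_Fz\cdot\nu\Big)(x_F-x_T).$$
Hence $\Pi_T$ preserves constants and
$$|\Pi_Tz|\le Ck^\gamma\sup_T|z|\qquad\text{for }T\in\delta\mathcal T_k,\ \delta>0.\tag{4.7}$$

**The rollers.** In $Y=(0,1)^d$ consider, for $i\ne j$, the half-cylinders
$$Z_{ij}=\{y\in Y:\ y_i^2+(y_j-\tfrac12)^2<\tfrac14\}.$$
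Let $\mathcal P_k$ be the periodic partition obtained by cutting the simplices of $\mathcal T_k$ along the integer translates of all the $Z_{ij}$. In each unit cube it has at most $Ck^\gamma$ pieces, with total boundary area at most $Ck^\gamma$.

**Lemma 4.2.** *For $i\ne j$ there is a field $\beta_{ij}$ on $Y$, rigid on each piece of $\mathcal P_k$ and bounded by $Ck^\gamma$, such that:*

1. *its jumps inside $Y$ are tangential;*
2. *$\beta_{ij}\cdot e_i=(y-y_F)_j$ on each facet $F$ of $\mathcal T_k$ contained in the face $\{y_i=0\}$, where $y_F$ is the barycentre of $F$;*
3. *its normal component vanishes on the other faces of $Y$.*

*Proof.* Let the half-cylinder rotate about its axis:
$$R=\big((y_j-\tfrac12)e_i-y_ie_j\big)\chi_{Z_{ij}}.$$
This field is tangent to the curved boundary of $Z_{ij}$, so it is divergence free in $Y$. On the face $\{y_i=0\}$ we have $R\cdot e_i=y_j-\frac12$. On the other faces its normal component is zero almost everywhere.

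Set $\beta_{ij}=R-\Pi_TR$ on each simplex $T$ of the cube. The constant vectors $\Pi_TR$ of two adjacent simplices have the same flux through the common facet, hence the same normal component. This proves the first property. On a boundary facet, the normal component of $\Pi_TR$ is the mean of that of $R$. This proves the other two. The bound follows from (4.7). $\square$

**Proposition 4.3.** *Assume* (I). *Let $u$ be regular with margin $r\le1$, and let $\|u\|_{C^3(\Omega_r)}\le M$. If $k\ge C/r$ and $\delta\le1/k$, there is a block mechanism $w$, whose blocks are pieces of $\delta\mathcal P_k$ intersected with $\Omega$, which vanishes near $G\setminus\Omega$ and satisfies*
$$\|w-u\|_{L^\infty(\Omega)}\le CMk^\gamma\delta,\qquad D(w)\le\mathcal D(u)+CM\Big(\frac1k+\omega(\delta)+k^\gamma\delta\Big).$$
*It has at most $Ck^\gamma\delta^{-d}$ blocks.*

*Proof.* We write $O(\delta^l)$ for quantities bounded by $CMk^\gamma\delta^l$. The value at $x$ of each field below depends only on $u$ in a ball $B(x,C/k)$, and is zero if $u$ vanishes on that ball. For $k\ge C/r$, all these fields are therefore defined on $\Omega_{r/2}$ and vanish near $G\setminus\Omega$.

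*Step 1: amplitudes.* Let $\chi_\mu=\chi(k(\cdot-x_\mu))$, $x_\mu\in k^{-1}\mathbb Z^d$, be a smooth partition of unity, with $\chi\geq0$ fixed and compactly supported. Let $a_n^\mu$ be given by Lemma 4.1(i) for $Eu(x_\mu)$. For $n\in\mathcal N_k$ put
$$a_n(x)=\sum_\mu\chi_\mu(x)\Big(a_n^\mu+\Lambda_n\big(Eu(x)-Eu(x_\mu)\big)\Big).$$
Then $a_n\perp n$, identity (4.2) holds, and $\|a_n\|_{C^2}\le CMk^2$. By sublinearity,
$$\sum_n\pi(a_n\odot n)\le\pi^\sharp(Eu)+CM/k.\tag{4.8}$$

*Step 2: a divergence-free staircase.* Let $\Theta$ be the continuous periodic primitive of $\tau$ with $\Theta(0)=0$. The matrix $B_n=(a_n\otimes n-n\otimes a_n)/|n|^2$ is skew and $B_nn=a_n$. Set
$$v=u-\delta^2\sum_n\operatorname{div}\big(\Theta(x\cdot n/\delta)B_n\big)=v_0-\delta^2\sum_n\Theta(x\cdot n/\delta)\operatorname{div}B_n.$$
The first expression shows that $\operatorname{div}v=0$. The second shows that $v$ has the same jumps as $v_0$, and these are tangential. It also gives $v=u+O(\delta)$ and, by (4.4), $Dv=W+O(\delta)$ in each simplex of $\delta\mathcal T_k$.

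*Step 3: rigid motions with the right fluxes.* For a cube $Q=z_Q+\delta Y$ with $z_Q\in\delta\mathbb Z^d$, let $W_Q=W(z_Q)$. On each simplex $T$ of $Q$ define the rigid motion
$$w_1(x)=W_Qx+\Pi_T(v-W_Q\,\cdot\,).$$
On $T$, the field $v-W_Qx$ is divergence free and has gradient $O(\delta)$. It therefore differs from a constant by $O(\delta^2)$, and (4.7) gives $w_1=v+O(\delta^2)$.

On either side of any facet $F$, the flux of $w_1$ equals that of $v$. So the normal jump of $w_1$ on $F$ is affine with zero mean. If the two adjacent simplices lie in the same cube, their spins agree, and this normal jump is constant, hence zero. If $F$ separates $Q-\delta e_i$ from $Q$, then, with the orientation $\nu=e_i$,
$$[w_1]\cdot e_i=\sum_{j\ne i}c^Q_{ij}\,(x-x_F)_j,\qquad c^Q_{ij}:=(W_Q-W_{Q-\delta e_i})_{ij}=O(\delta).\tag{4.9}$$

*Step 4: insertion of the rollers.* In each cube $Q$ set
$$w(x)=w_1(x)-\delta\sum_{i\ne j}c^Q_{ij}\,\beta_{ij}\Big(\frac{x-z_Q}\delta\Big).$$
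By Lemma 4.2, the correction cancels (4.9) pointwise and creates no other normal jump. Thus $w$ is rigid on each piece of $\delta\mathcal P_k$, all its jumps are exactly tangential, and $w=v+O(\delta^2)$.

*Step 5: dissipation.* The interfaces of $\delta\mathcal P_k$ in $\Omega$ have total area at most $Ck^\gamma/\delta$. On them $[w]=[v_0]+O(\delta^2)$, and both jumps are tangential. Since $\pi$ is Lipschitz on $\mathbb S_0$, and $w$ vanishes near $\partial\Omega\cap G$,
$$D(w\chi_\Omega)\le\int_{J_{v_0}\cap\Omega}g\,\pi([v_0]\odot\nu)\,d\mathcal H^{d-1}+O(\delta).$$
The supremum in (4.6) is at most $(g(x)+\omega(\delta))\,\pi(a_n(x)\odot n)+O(\delta)$. We conclude by (4.8) and the bound $|\Omega_\delta\setminus\Omega|\le C\delta$, which holds because $\partial\Omega$ is bounded and lies in finitely many Lipschitz graphs. $\square$

The partition $\delta\mathcal P_k$ does not depend on the data. Minimizing $D$ over the mechanisms that it carries, under the constraint $\int f\cdot w=1$, is a finite-dimensional convex problem.

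### 4.3. Frictional soils

Here rollers are unnecessary, because a small dilation moves all jumps to the interior of the admissible cone.

**Proposition 4.4.** *Assume* (F) *and let $u$ be regular. There are flat mechanisms $w_l$ with $w_l\to u$ in $L^\infty(\Omega)$ and $\limsup D(w_l)\le\mathcal D(u)$.*

*Proof.* Let $r$ be the margin of $u$. By compactness, there is $L'>\operatorname{Lip}b$ such that $e_d\odot(p,1)\in\mathcal C$ for $|p|\le L'$. Mollify $b+r/2$ and interpolate on a fine mesh. On a cube containing the projection of $\overline\Omega$, this gives a continuous piecewise affine $\tilde b$ with
$$b<\tilde b<b+r,\qquad|\nabla\tilde b|\le L'.$$
In particular $u=0$ on $\Omega\cap\{x_d\le\tilde b\}$.

Fix $\eta>0$. Apply Lemma 4.1(ii) to $Eu(x)$ at each point $x$ of $X=\overline{\Omega_{r/2}}$. By compactness we obtain a finite smooth partition of unity $(\chi_\mu)$ on $X$, and maps $a_n^\mu$ whose two properties hold at $F=Eu(x)$ for $x\in\operatorname{supp}\chi_\mu$. We index them by one finite set $\mathcal N$ containing $e_1,\dots,e_d$, the missing maps being zero. Choose $\kappa>0$ with $\kappa\sum_{\mathcal N}(|n|^2+\pi(n\otimes n))\le\eta$, and set
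$$a_n=\kappa n+\sum_\mu\chi_\mu\,a_n^\mu(Eu),\qquad\tilde u=u+\sqrt\eta\,e_d+\Big(\eta\,\mathrm{Id}+\kappa\sum_nn\otimes n\Big)x.$$
On $X$ we then have
$$E\tilde u=\sum_na_n\odot n,\qquad a_n\odot n\in\mathcal C,\qquad\sum_n\pi(a_n\odot n)\le\pi^\sharp(Eu)+C\eta,$$
with $C$ independent of $\eta$.

Define $W$ and $v_0$ from $\tilde u$ as in (4.3). In each cell $P$ that meets $\Omega$ choose an interior point $x_P$, and set
$$w=v_0(x_P)+W(x_P)(x-x_P)\quad\text{in }P.$$
By (4.4), $w=v_0+O(\delta^2)=\tilde u+O(\delta)$, where the implied constants may now depend on $u$ and $\eta$.

By (4.5), the matrices $\delta^{-1}[v_0]\odot\nu$ stay in a compact subset of $\mathcal C$ that does not depend on $\delta$. Near this set $\pi$ is Lipschitz. For small $\delta$, therefore,
$$\pi([w]\odot\nu)\le\pi([v_0]\odot\nu)+O(\delta^2)$$
on all facets. Their total area in $\Omega$ is $O(1/\delta)$. By (4.6), the upper limit as $\delta\to0$ of the dissipation on them is at most $\mathcal D(u)+C\eta$.

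Finally, keep $w$ on $\Omega\cap\{x_d>\tilde b\}$ and replace it by $0$ elsewhere. The result is a flat mechanism. Its only new jumps in $G$ lie on the graph of $\tilde b$, whose normal is proportional to $(-\nabla\tilde b,1)$. There $u=0$, so
$$|w-\sqrt\eta\,e_d|\le C\eta+O(\delta).$$
By the choice of $L'$, if $\eta$ is small and then $\delta$ is small, these jumps are admissible and dissipate at most $C\sqrt\eta$. We let $\delta\to0$ and then $\eta\to0$. $\square$

### 4.4. Proof of the main results

*Proof of Theorem 3.1.* Lemma 3.4, applied to a block mechanism with finite dissipation and positive work, gives $s(K^\sharp)\le h(K)$.

Applied to elements of $V$, it shows that $s(K^\sharp)$ is an infimum over regular fields. Let $u$ be regular with $\int f\cdot u>0$. After reducing its margin we may assume that its $C^3$ norm is finite. Under (I) we use Proposition 4.3 with $\delta=k^{-\gamma-1}$ and $k\to\infty$. Under (F) we use Proposition 4.4. In both cases we obtain mechanisms of the announced form whose work tends to $\int f\cdot u$, and whose dissipation has upper limit at most $\mathcal D(u)$. Hence $h(K)\le s(K^\sharp)$. $\square$

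*Proof of Theorem 3.3.* Let $\varepsilon>0$ be small. By Theorem 3.1 there is $u\in V$ with $\int f\cdot u=1$ and $\mathcal D(u)\le h(K)+\varepsilon$. In particular $\|Eu\|_{L^1}\le C$, uniformly in $\varepsilon$.

We use a representation formula of Reshetnyak's type [18]. If $\theta$ is a unit vector with $\theta_d<-\operatorname{Lip}t\,|\theta'|$, rays of direction $\theta$ that start in $G$ stay in $G$. Hence, for a.e. $x\in G$,
$$u(x)\cdot\theta=-\int_0^\infty Eu(x+\lambda\theta)\theta\cdot\theta\,d\lambda.$$
Choose a smooth vector function $\psi$, supported in this open set of directions, with $\int\psi(\theta)\otimes\theta\,d\theta=\mathrm{Id}$. Multiplying by $\psi$ and integrating gives $u=\Gamma*(\chi_\Omega Eu)$ in $G$, where $\Gamma$ is smooth away from $0$ and homogeneous of degree $1-d$. Such a kernel satisfies $\|\Gamma(\cdot-y)-\Gamma\|_{L^1(B_R)}\le C_R|y|^{1/2}$ for $|y|\le1$.

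It follows that $\|u\|_{L^1}\le C$. Using also (3.4), we find that the field (3.3) satisfies
$$\|u_\varepsilon-u\|_{L^1(\Omega)}\le C\sqrt\varepsilon,\qquad\|u_\varepsilon\|_{C^3}\le C\varepsilon^{-d-3},\qquad\mathcal D(u_\varepsilon)\le h(K)+C\varepsilon.$$
Its margin is a fixed multiple of $\varepsilon$. Apply Proposition 4.3 with $k=\lceil\varepsilon^{-d-4}\rceil$ and $\delta=k^{-\gamma-1}$. We get a mechanism $w$ with
$$D(w)\le h(K)+C\varepsilon,\qquad\int f\cdot w\ge1-C\sqrt\varepsilon.$$
It has at most $C\varepsilon^{-q}$ blocks, where $q=(d+4)(\gamma+d\gamma+d)$. The result follows with $\alpha=1/(2q)$. $\square$

## 5. Sharpness results

**The Mohr envelope cannot be avoided.** Together with Theorem 3.1, the next result shows that under (I) rigid blocks are exact for all loads if and only if $K=K^\sharp$. It also shows that the constant in (3.1) is optimal for every $\Omega$ and $g$.

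**Proposition 5.1.** *Assume* (I).

(i) *If $K\ne K^\sharp$, there is a smooth load for which $s(K)<h(K)<\infty$.*

(ii) *If $d=3$ and $0<\theta<2/\sqrt3$, there is a smooth load for which $\theta\,s(K_B)<h(K_B)<\infty$.*

*Proof.* Suppose that some divergence-free $u\in C_c^\infty(\Omega)$ satisfies
$$\int g\,\pi^\sharp(Eu)>\theta\int g\,\pi(Eu).\tag{5.1}$$
Take nonnegative functions $\chi_\mu\in C_c^\infty(\Omega)$, supported in small balls centred at points $x_\mu$, whose sum is at most $1$ and equals $1$ on $\operatorname{supp}u$. Take $\sigma_\mu$ in the compact set $K^\sharp\cap\mathbb S_0$ with $\sigma_\mu:Eu(x_\mu)=\pi^\sharp(Eu(x_\mu))$, and put
$$\sigma=(1-\eta)\sum_\mu\chi_\mu\,g(x_\mu)\,\sigma_\mu.$$
If $\eta>0$ and then the balls are small enough, we have $\sigma(x)\in g(x)K^\sharp$ everywhere and $\int\sigma:Eu>\theta\int g\,\pi(Eu)$. For $f=-\operatorname{div}\sigma$ this gives $1\le s(K^\sharp)<\infty$ and $s(K)<1/\theta$. By Theorem 3.1 it thus suffices to find $u$ satisfying (5.1), with $\theta=1$ in case (i).

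Let $\zeta\in C_c^\infty(\Omega)$ be nonnegative and equal to $1$ on a ball.

(i) Choose $F\in\mathbb S_0$ with $\pi(F)<\pi^\sharp(F)$. The skew field $A=(Fx\otimes x-x\otimes Fx)/d$ satisfies $\operatorname{div}A=Fx$. So $u=\operatorname{div}(\zeta A)$ has $Eu=F$ on a ball, and (5.1) follows from (2.1).

(ii) Let $H$ be a periodic $C^{1,1}$ function with $H''=\pm1$ a.e. Let $A(y)$ be skew, with $A_{12}=H(y_2)$, $A_{23}=H(y_3)$ and $A_{31}=H(y_1)$. Then
$$z=\operatorname{div}A=(H'(y_2),H'(y_3),H'(y_1)).$$
The matrix $Ez$ has zero diagonal and off-diagonal entries $\pm\frac12$. Whatever the signs, its eigenvalues are $\pm(1,-\frac12,-\frac12)$. Hence $\pi^\sharp(Ez)=2$ and $\pi(Ez)=\sqrt3$ a.e. The divergence-free fields $u_\delta=\delta^2\operatorname{div}(\zeta A(\cdot/\delta))$ satisfy $Eu_\delta=\zeta\,Ez(\cdot/\delta)+O(\delta)$. So (5.1) holds for small $\delta$, and it persists after a slight mollification. $\square$

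**Curved faces and many spins are needed.** In (1.1) one block is enough, and polyhedra approach the infimum. Both facts fail in the vector problem, even up to a constant. The next theorem covers mechanisms with one moving block of any shape, such as slip circles, and mechanisms with any number of translating wedges.

**Theorem 5.2.** *Assume* (I) *in a container, and let $m\ge1$ and $\Lambda>0$. There is a smooth positive density $\rho$ on $\overline\Omega$ such that, for the gravity load $f=-\rho\,e_d$, one has $0<h(K)<\infty$ and*
$$D(w)\ge\Lambda\,h(K)\int_\Omega f\cdot w$$
*for every block mechanism $w$ that is flat or has at most $m$ distinct spins.*

*Proof.* Write $y=(x_1,x_d)$ and let $x''$ denote the remaining variables, absent if $d=2$. For a compactly supported field $v$ set
$$\bar v(y)=\int(v_1,v_d)\,dx''.$$

*Step 1: a Korn inequality for these mechanisms.* Let $w$ be as in the statement, with $D(w)<\infty$. We claim that
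$$|D\bar w|(\mathbb R^2)\le Cm\,D(w).\tag{5.2}$$
The measure $Dw$ is the sum of $W\,dx$, where $W=\sum W_i\chi_{A_i}$, and a jump part of mass at most $CD(w)$. It is therefore enough to estimate $\int W_{1d}\,dx''$ in $L^1(\mathbb R^2)$.

Suppose that $w$ is flat. It is then rigid on each cell of a finite arrangement of hyperplanes, and $[w]\cdot\nu=0$ on each facet. Differentiating along the facet gives $\nu\cdot[W]\xi=0$ for all tangent vectors $\xi$. Since $[W]$ is skew, it follows that $[W]\nu=0$. Hence $\operatorname{div}W=0$ in $\mathbb R^d$. Integrating the first row in $x''$ gives $\partial_d\int W_{1d}\,dx''=0$. This integral has compact support, so it vanishes.

Suppose that $w$ has at most $m$ spins, and let $w_\varepsilon$ be a mollification of $w$. Since $\operatorname{div}w_\varepsilon=0$, we have $\Delta w_\varepsilon=2\operatorname{div}Ew_\varepsilon$. So $Dw_\varepsilon$ is obtained from $Ew_\varepsilon$ by second-order Riesz transforms, which are of weak type $(1,1)$ [22, Chap. II]. As $Dw_\varepsilon\to W$ a.e., Fatou's lemma gives
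$$\lambda\,|\{|W|>\lambda\}|\le C|Ew|(\mathbb R^d)\le CD(w)\qquad\text{for all }\lambda>0.$$
Each spin thus contributes at most $CD(w)$ to $\int|W|$. This proves (5.2).

*Step 2: a field that violates this inequality.* Fix a cube contained in $\Omega$, written as $Q'\times Q''$ in the variables $(y,x'')$. Ornstein's theorem [16] states the following. Among linearly independent homogeneous constant-coefficient differential operators of the same order, none is bounded in $L^1$ by the others on the test functions of a cube. For any $\eta>0$ there is therefore $\psi\in C_c^\infty(Q')$ with
$$\|\partial_{11}\psi\|_{L^1}=1,\qquad\|\partial_{12}\psi\|_{L^1}+\|\partial_{11}\psi-\partial_{22}\psi\|_{L^1}\le\eta.$$
The planar field $z=(\partial_2\psi,-\partial_1\psi)$ satisfies $\|Dz\|_{L^1}\ge1$ and $\|Ez\|_{L^1}\le C\eta$. Also $\|z_i\|_{L^1}\le C\|\partial_iz_i\|_{L^1}\le C\eta$. Fix $\chi\in C_c^\infty(Q'')$ with integral $1$ and set
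$$u=\chi(x'')\,\big(z_1(y)e_1+z_2(y)e_d\big).$$
Then $u\in V$, $\operatorname{div}u=0$, $\bar u=z$ and $\mathcal D(u)\le C\eta$.

*Step 3: the load.* Choose $T\in C_c^\infty(\mathbb R^2,\mathbb R^{2\times2})$ with $|T|\le1$ and $\int T:Dz\ge\frac12$. Put $F=-\operatorname{div}T$ and
$$q(y)=\int_0^{y_1}F_1(\lambda,y_2)\,d\lambda+My_2,\qquad\rho=\partial_2q-F_2.$$
For $M$ large, $\rho>0$ on $\overline\Omega$. Viewing $q$ and $F$ as functions of $x$, we have
$$f=-\rho\,e_d=F_1e_1+F_2e_d-\nabla q.$$
Consequently $\int f\cdot v=\int F\cdot\bar v$ for every integrable field $v$ that vanishes outside $\Omega$ and is divergence free in $\mathbb R^d$.

Taking $v=u$ gives $\int f\cdot u\ge\frac12$, so $h(K)\le C\eta$ by Theorem 3.1. Moreover $h(K)>0$, because $\|v\|_{L^1}\le C\|Ev\|_{L^1}$ on $V$. Taking $v=w$ and using (5.2) gives $\int f\cdot w\le Cm\,D(w)$. Therefore
$$\Lambda\,h(K)\int f\cdot w\le C\Lambda m\eta\,D(w),$$
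with $C$ independent of $\eta$. It remains to choose $\eta\le1/(C\Lambda m)$. $\square$
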